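# HOW FEW AI ERRORS CAN SUSTAIN VERIFICATION SKILL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reviewer of AI output learns about the AI's errors only by catching them, and forgets what is not refreshed. Existing models of this loop postulate a law of skill growth and decay. We instead fix what the reviewer can observe and remember, and determine the best performance that can be sustained. Suppose the AI errs on a fraction $\varepsilon$ of tasks, its error set lies in a class of VC dimension $d$, and a case is remembered for $W$ tasks on average. We give a rule that keeps misses and false alarms at $O(d\log(W/d)/W)$ per task forever, for every class, task distribution, and forgetting curve, with no scheduled manual work. This is within a logarithmic factor of the rate obtained with feedback on every task. We prove a matching lower bound for all workers who access tasks through the class, even with unlimited notes and foresight. The worst-case boundary between sustained skill and collapse therefore lies at $\Theta(d\log(1/\varepsilon))$ AI errors per memory span. Reaching it requires acting on suspicion. A reviewer who repairs only proven errors can already be no better than pure delegation when $\varepsilon\ll W^{-2/3}$, under any schedule of manual work. The guarantee extends to noisy errors, larger workflow menus, and an improving AI.

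## 1 INTRODUCTION

Human review is the usual safeguard for delegated work, and it has a long-recognized weakness: reliable automation removes the experience on which the reviewer depends (Bainbridge, 1983). The weakness reinforces itself. An error that is caught teaches the reviewer something, while an error that is missed leaves no signal. Once a kind of error is forgotten, nothing in the workflow points back to it.

Anonymous (2027) shows that this loop can drive skill to zero while verification remains the worker's preferred workflow. That conclusion is derived for a scalar skill with a specified learning law, a myopic worker, and no false positives. It leaves open whether collapse is forced by the information available to a reviewer, or could be avoided by reviewing differently. We therefore ask: *how rare can AI errors become before no way of reviewing preserves the ability to catch them?*

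**Related work.** Huang et al. (2026) study verification with fixed abilities. Huang & Vishnoi (2026) let skill evolve under delegation, and Anonymous (2027) combines the two. Singh et al. (2026) and Gan & Gan (2026) optimize investment in human skill under assumed laws of accumulation. In learning theory, feedback that arrives only after an intervention is called apple tasting (Helmbold et al., 2000; Raman et al., 2024). Even for singletons, such a learner makes order $\sqrt T$ mistakes in $T$ rounds. Restarting it once per memory span, the standard treatment of bounded recall (Schneider & Vodrahalli, 2024), gives an error rate of order $W^{-1/2}$. Appendix A discusses further work and the origins of our techniques.

**Our contributions.** We replace the skill law with a memory of past cases, each of which is eventually lost. Our main result is that a simple *precedent rule* sustains an error rate of $O(d\log(W/d)/W)$ (Theorem 3.1). The worker stays consistent with their own remembered decisions, and remembers good outcomes more readily than bad ones. The difficulty is that the memory soon consists mostly of the worker's own unchecked judgments, so mistakes could compound from one span to the next. We show that they do not.

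This rate is optimal, including the logarithm (Theorem 3.2). The two bounds locate the critical AI error rate up to a constant factor (Corollary 3.3). Theorem 3.4 shows that excluding false alarms raises the critical rate polynomially, even when manual practice is scheduled optimally. Section 4 treats noisy errors and an improving AI.

## 2 MODEL

**Tasks and workflows.** Let $\mathcal A$ be a menu of $k\ge2$ workflows that includes pure delegation $P$. A task $\xi=(x,g)$ has a visible part $x\in\mathcal X$, such as a request and an AI draft. Its hidden part $g\in[-1,1]^{\mathcal A}$ records the utility gain of each workflow over pure delegation, so $g_P=0$. Tasks are independent draws from an unknown distribution $D$.

The worker sees $x$, chooses $a\in\mathcal A$, and observes only $g_a$. The regret of this choice is
$$\ell_a(\xi)=\max_b g_b-g_a .$$
We write $\ell(t)$ for the expected regret on a task arriving at time $t$.

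**Memory.** Tasks arrive as a Poisson process of rate $W$. The worker may store a case $(x,a)$, which is forgotten after an independent positive lifetime. The *forgetting curve* $S(r)$ is the probability that this lifetime exceeds $r$. We normalize time so that $\int_0^\infty S=1$. Thus $W$, the *memory span*, is the mean number of tasks for which a case is remembered. Examples include exponential forgetting $S(r)=e^{-r}$, a sliding window, and integrable power laws.

We measure recent performance by the weighted average
$$\langle f\rangle_t=\int_0^t f(s)\,S(t-s)\,ds .$$

**Domain knowledge.** The worker knows a class $\mathcal H$ of policies $h:\mathcal X\to\mathcal A$. A memory is *consistent* if some $h\in\mathcal H$ satisfies $h(x)=a$ for all its cases. We assume that consistency is a measurable property.

Put $L(h)=\mathbb E\,\ell_{h(x)}(\xi)$ and $L^*=\inf_hL(h)$. Let $\Gamma(n)$ be the largest number of restrictions of $\mathcal H$ to $n$ tasks, and define
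$$K=\log\mathbb E\,\Gamma(\mathrm{Poisson}(W)).$$
Logarithms are natural. If $k=2$ and $\mathcal H$ has VC dimension $d$ with $1\le d\le W$, then $\Gamma(n)\le\sum_{j\le d}\binom nj$ (Sauer, 1972). Hence
$$K\le\log\sum_{j\le d}\frac{W^j}{j!}\le d\log\frac{eW}{d}.\tag{1}$$

**The review problem.** Our main special case has two actions: accept the draft ($0$) or redo it ($1$). The AI errs exactly on an unknown set $E\in\mathcal H$ of probability $\varepsilon$. Redoing gains $1$ on $E$ and loses $c\in(0,1]$ elsewhere. Therefore
$$\ell(t)=\mathrm{miss}(t)+c\cdot\mathrm{alarm}(t).$$
Here $\mathrm{miss}$ is the probability that a draft is wrong and accepted, and $\mathrm{alarm}$ is the probability that it is correct and redone. Pure delegation has regret $\varepsilon$. We take $c=1$ unless stated otherwise.

**The precedent rule.** Call $a$ *admissible* at $x$ if adding $(x,a)$ keeps the memory consistent. Fix a bias $\beta\in(0,\tfrac12]$. On each task, the worker proceeds as follows.

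1. Draw $a\in\mathcal A$ uniformly at random.
2. If $a$ is admissible, use it, observe $g_a$, and store $(x,a)$ with probability $e^{\beta(g_a-1)}$.
3. Otherwise, use the first admissible workflow in a fixed order and store nothing.

The memory stays consistent, so an admissible workflow always exists. In the review problem, the worker follows precedent when it decides the case and tosses a coin when it does not. A stored false alarm remains a precedent for redoing. Feedback affects only the chance of being remembered.

The worker is *trained on* $h$ if the memory at time $0$ results from following $h$ at all negative times and storing each case with probability $k^{-1}e^{\beta(g_{h(x)}-1)}$. In the review problem, a worker who has checked every past draft by hand can be trained on $E$.

**Case-based workers.** A lower bound must stop the worker from defeating forgetting by copying tasks into notes. A worker is *case-based* if they access the content of tasks only by testing the consistency of assignments to the current task and to tasks not yet forgotten. Such a worker may be randomized and forward-looking, and may keep a permanent record of all past tests, choices, gains, and times. The precedent rule is case-based and keeps no such record.

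In our lower bounds, tasks have been arriving since time $-\infty$, all are stored, and the worker is told which drafts before time $0$ were wrong.

**Relation to prior models.** In the review problem, always accepting and always redoing correspond to the workflows $P$ and $M$ of Anonymous (2027). Deciding after inspecting $x$ corresponds to $V$. That paper's verification reliability becomes the derived quantity $r_v=1-\mathrm{miss}/\varepsilon$, and repairs again occur at rate $\varepsilon r_v$. Remembering inspected drafts plays the role of verification practice, and $1/W$ plays the role of the decay rate.

## 3 THEORETICAL RESULTS

We first bound the regret of the precedent rule, then show that the bound is optimal, and finally examine the role of false alarms. Appendix C contains the proofs.

**Verification can sustain skill.**

**Theorem 3.1 (Sustained skill).** *For every class, task distribution, and forgetting curve, the precedent rule trained on $h\in\mathcal H$ satisfies*
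$$\langle\ell\rangle_t\le e^{2\beta}\Big(L(h)+\frac{kK}{\beta W}\Big)\qquad\text{for all }t\ge0 .$$
*From any finite consistent memory, including the empty one, $\limsup_{T\to\infty}\frac1T\int_0^T\ell$ obeys the same bound with $L^*$ in place of $L(h)$.*

*In particular, in the review problem with $1\le d\le W$, $\beta=\frac12$, and training on $E$,*
$$\langle \mathrm{miss}+\mathrm{alarm}\rangle_t\le\frac{11\,d\log(eW/d)}{W}\qquad\text{for all }t\ge0.\tag{2}$$

The bound does not deteriorate with time, and the rule in (2) does not use $d$, $W$, $\varepsilon$, $D$, or $S$. For comparison, feedback on every task permits an error rate of $d/W$ (Haussler et al., 1994). The precedent rule comes within a logarithmic factor of this while redoing only a fraction $\varepsilon+O(d\log(eW/d)/W)$ of the work.

The reason is that cases are proposed at rates that do not depend on the memory, and are blocked only by inconsistency. The stationary memory is therefore a Poisson process conditioned on being consistent. Given the remembered tasks, each consistent assignment of workflows has probability proportional to $e^{-\beta(\text{total regret})}$. This weighting penalizes missed errors even though the worker never observes them. There are only about $e^K$ assignments, so the remembered regret is $O(K)$ in the review problem. Every mistake has a constant chance of being stored, so a memory containing few mistakes implies that few are being made.

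**When errors are too rare, collapse is unavoidable.**

**Theorem 3.2 (Unavoidable collapse).** *There is an absolute constant $N_0$ with the following property. For every $d\ge1$ there is a class of VC dimension $d$ and, for every integer $N\ge N_0$, a review problem in this class with $\varepsilon=1/N$ such that, under exponential forgetting, if*
$$\varepsilon W\le\tfrac14\,d\log(1/\varepsilon),$$
*then every case-based worker satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\big(\mathrm{miss}+\varepsilon^{1/5}\,\mathrm{alarm}\big)\,dt\ \ge\ (1-\varepsilon^{1/5})\,\varepsilon .$$

For small $\varepsilon$, no such worker improves appreciably on pure delegation, even if inspection is free and a false alarm costs only $\varepsilon^{1/5}$ of a miss. Forgetting alone is not the cause. With feedback on every task in the same example, a worker could avoid all false alarms and miss only a fraction $e^{-\varepsilon W/d}$ of the errors.

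**Corollary 3.3 (Critical AI error rate).** *Assume exponential forgetting. For sufficiently large $W/d$, the best long-run regret that case-based workers can guarantee on review problems of VC dimension $d$ is*
$$\Theta\Big(\frac{d\log(W/d)}{W}\Big).$$
*Moreover, let $\varepsilon\le1/e$ and $\varrho=\varepsilon W/(d\log(1/\varepsilon))$. If $\varrho\ge1$, the precedent rule has long-run regret at most $11\varepsilon(2+\log\varrho)/\varrho$ on every such problem. If $\varrho\le\frac14$ and $1/\varepsilon\ge N_0$ is an integer, then on some such problem every case-based worker has long-run regret at least $(1-\varepsilon^{1/5})\varepsilon$.*

The decisive quantity is thus $\varepsilon W$, the number of AI errors per memory span. Each dimension of the domain requires, in the worst case, about $\log(1/\varepsilon)$ of them.

**False alarms sustain skill.** The model of Anonymous (2027) excludes false positives. We now measure the cost of the corresponding restriction here. Let $\mathcal H$ consist of the intervals $[0,u]$, let $x$ be uniform on $[0,1]$, and let $E=[0,\varepsilon]$.

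Before seeing each task, a *cautious* worker decides whether to do it manually, using any rule. Manual work on a correct draft counts as a false alarm. On the other tasks, the worker redoes a draft only if it is *certified* to be wrong. A task is certified if it is an error from before time $0$, if manual work showed it to be an error, or if it lies below a certified task at a time when neither has been forgotten.

**Theorem 3.4 (Cost of caution).** *Assume exponential forgetting and $\varepsilon\le\frac12$. For every cautious worker and every integer $1\le J\le\varepsilon W$,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\ell\ \ge\ \frac JW\Big(1-\frac{8J^3}{W}\Big).$$

For large $W$ and $\varepsilon\ge1/W$, taking $J=\lfloor\min\{\varepsilon W,W^{1/3}/3\}\rfloor$ gives regret $\Omega(\min\{\varepsilon,W^{-2/3}\})$. Taking $J=\lfloor\varepsilon W\rfloor$ gives a complete separation in the range
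$$\frac{\log W}{W}\ll\varepsilon\ll W^{-2/3}.$$
There, every cautious worker has regret at least $(1-o(1))\varepsilon$, while the precedent rule has regret $o(\varepsilon)$. Between manual tasks, the region that a cautious worker can certify only shrinks. The precedent rule recovers lost ground by occasionally redoing a draft that its memory does not decide.

## 4 ROBUSTNESS AND INTERPRETATION

**Noisy errors and imperfect repair.** Theorem 3.1 allows any distribution of gains. It therefore covers random errors, varying severities, failed repairs, and task-dependent costs, provided that the realized gain is observed.

Suppose that a positive gain requires an AI error and that $\mathcal H$ contains the policy of always delegating. Then $L^*\le\varepsilon$. With $\beta=\min\{\frac12,\sqrt{kK/(\varepsilon W)}\}$, the inequality $e^{2\beta}\le1+4\beta$ gives long-run regret
$$L^*+O\Big(\sqrt{\varepsilon kK/W}+kK/W\Big).$$
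The excess over the best policy is $o(\varepsilon)$ whenever $\varepsilon\gg kK/W$, as in the noiseless case.

**An improving AI.** Let the error set shrink along any deterministic decreasing family $(E_t)_{t\ge0}$, where $E_0\in\mathcal H$ has probability $\varepsilon_0>0$. The later sets need not belong to $\mathcal H$. One might fear that fixing some errors removes the examples through which the worker recognizes the others. The next result rules this out. Write $\mathrm{miss}^{(t)}(s)$ for the probability that a task at time $s$ lies in $E_t$ and is accepted, and $\mathrm{redo}(s)$ for the probability that it is redone.

**Theorem 4.1 (Robustness to AI improvement).** *Let $1\le d\le W$ and $\delta=d\log(eW/d)/W$. Run the precedent rule, trained on $E_0$, with $\beta=\frac12$ and $c=\min\{1,\delta/\varepsilon_0\}$. For every forgetting curve and every $t\ge0$,*
$$\langle\mathrm{miss}^{(t)}\rangle_t\le16\,\delta,\qquad\langle\mathrm{redo}\rangle_t\le17\max\{\varepsilon_0,\delta\}.$$

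Improvement at any speed leaves the miss rate on the remaining errors at $O(\delta)$. The workload may, however, stay at the scale of the initial error rate. Appendix D gives the proof.

**Computation.** The rule makes at most $k$ consistency tests per task and never fits a model. For halfspaces, each test is a linear feasibility problem.

## 5 CONCLUSION, LIMITATIONS, AND IMPLICATIONS

Verification can sustain skill in every domain of finite VC dimension, without scheduled manual work, as long as the AI makes sufficiently more than $d\log(1/\varepsilon)$ errors per memory span. Below this scale there are domains in which foresight, notes, and optimally chosen practice do not help.

The precedent rule shows what is achievable, and we do not claim that people follow it. From an untrained start we prove only a long-run guarantee, and convergence may be very slow. Theorem 3.2 is a worst-case result for case-based workers with exponential forgetting. It does not cover workers who can permanently encode the identity of a task. The model assumes that looking at a draft is free and that accepted drafts can be remembered. It remains open whether the same rate is possible when only redone drafts are remembered, or when the AI adapts to the reviewer.

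For the design of oversight, the results suggest that some unnecessary interventions are useful. An institution that eliminates all false alarms can greatly narrow the range of AI quality over which its reviewers remain effective.

## A ADDITIONAL RELATED WORK

**Learning with fading memory.** The closest memory model is that of Xu & Yun (2019), in which rewards disappear after exponential lifetimes and actions are chosen roughly in proportion to remembered reward. It has no task features, so generalization does not arise. Schneider & Vodrahalli (2024) treat bounded recall with full feedback and adversarial rewards.

**Learning from one's own judgments.** Griffiths & Kalish (2007) interpret iterated Bayesian learning as a Gibbs sampler that converges to the prior. Chazelle & Wang (2017) preserve the initial hypothesis by increasing the sample size. Amin et al. (2026) learn VC classes from a growing archive of true and self-generated labels. Here the memory span is fixed, and true labels arrive only where the learner intervenes. The cautious worker is related to the reliable learners of Rivest & Sloan (1988).

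**Sources of the techniques.** The memory of the precedent rule is a loss network. The product form of such networks and their insensitivity to the lifetime distribution are classical (Burman et al., 1984; Kelly, 1991). Lemma B.1 gives the time-dependent inequality that we need. The form of the bound in Theorem 3.1 is familiar from exponential weights (Littlestone & Warmuth, 1994). Hiding one faulty point among many is a standard device in apple-tasting lower bounds. The new steps are to arrange the reviewer's memory as a loss network, to bound unobserved mistakes through the contents of that memory, and to obtain the matching limit under forgetting.

## B DETAILS FROM SECTION 2: MEMORY DYNAMICS

### B.1 Comparison with a Poisson process

We use the following case of the likelihood formula for marked point processes (Brémaud, 1981, Chapter VIII).

**Thinning formula.** Let $\Pi$ be a Poisson process on $[0,t]\times\mathcal Y$, independent of some initial data. Suppose its intensity measure $n$ is finite and has no atoms in time. Read its points in order, and discard $(s,y)$ if $y\in B_s$, where $B_s$ is determined by the initial data and the points kept before $s$. Given the initial data, the law of the kept points has density
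$$\mathbf 1\{\text{no point }(s,y)\text{ has }y\in B_s\}\,\exp\big(n\{(s,y):y\in B_s\}\big)$$
with respect to the law of $\Pi$. In particular, this expression has conditional mean one under the law of $\Pi$.

Let $(\mathcal Z,m)$ be a finite measure space. Let $\mathcal C$ be a measurable family of finite multisets in $\mathcal Z$ that is closed under deleting elements. Let $\lambda_s(z)\ge0$ be bounded, nonincreasing in $s$, and equal to $\lambda_0(z)$ for $s\le0$. Write $F$ for the lifetime distribution.

In the *free process*, triples $(b,z,r)$ of birth time, type, and lifetime form a Poisson process of intensity $\lambda_b(z)\,db\,m(dz)\,F(dr)$. Let $\omega_s$ be the multiset of types alive at time $s$, meaning that $b\le s<b+r$. Under the free law, $\omega_t$ is Poisson with intensity $I_t\,dm$, where
$$I_t(z)=\int_0^\infty\lambda_{t-r}(z)\,S(r)\,dr .$$

In the *constrained process*, the triples alive at time $0$ have a density $u\le C$ with respect to their free law, and $\omega_0\in\mathcal C$. Later births are proposed as in the free process, and are admitted only if the configuration stays in $\mathcal C$.

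**Lemma B.1 (Domination).** *For every $t\ge0$ and measurable $f\ge0$, the constrained process satisfies*
$$\mathbb Ef(\omega_t)\le C\,\mathbb E_{\rm free}\big[f(\omega_t)\mathbf 1_{\mathcal C}(\omega_t)\big].$$

*Proof.* Let $B(\omega)=\{z:\omega+z\notin\mathcal C\}$. Let $G$ be the event that $\omega_s\in\mathcal C$ for all $s\in[0,t]$. For a rate function $\nu$, put
$$Y_\nu=\mathbf 1_G\exp\Big(\int_0^t\!\int_{B(\omega_s)}\nu_s\,dm\,ds\Big).$$

*Forward in time.* Deaths cannot take the configuration out of $\mathcal C$. Given $\omega_0\in\mathcal C$, the event $G$ therefore says that no type born at a time $s\in(0,t]$ lies in $B(\omega_{s-})$. The thinning formula gives
$$\mathbb Ef(\omega_t)=\mathbb E_{\rm free}[u\,Y_\lambda\,f(\omega_t)].$$

*Backward in time.* Under the free law, condition on the triples alive at time $t$. The other relevant triples are those that die in $(0,t]$. They form an independent Poisson process, in which type $z$ dies at time $s$ at rate
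$$\tilde\lambda_s(z)=\int\lambda_{s-r}(z)\,F(dr)\ \ge\ \lambda_s(z).$$
Read these triples in decreasing order of death time. The configuration $\omega_s$ is determined by the triples that die after $s$. In this direction, the configuration grows only at death times. Given $\omega_t\in\mathcal C$, the event $G$ therefore says that no type dying at a time $s$ lies in $B(\omega_s)$. The thinning formula now gives
$$\mathbb E_{\rm free}[Y_{\tilde\lambda}\mid\omega_t]=\mathbf 1_{\mathcal C}(\omega_t).$$
Since $uY_\lambda\le CY_{\tilde\lambda}$, the lemma follows. ∎

### B.2 An exponential moment for the precedent rule

Take $z=(\xi,a)$, let $m$ be the product of $D$ and counting measure, and let $\mathcal C$ be the family of consistent memories. Draw the storage coin for every task in advance. The tasks whose coin succeeds, marked with their drawn workflow, then form a Poisson process of rate
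$$\lambda(\xi,a)=\frac Wk\,e^{\beta(g_a-1)}\ \ge\ \frac Wk\,e^{-2\beta}.\tag{3}$$
They are stored exactly when they are admissible. The memory is thus a constrained process. In Appendix D the gains decrease with time, so we keep the time index on $\lambda$.

The memory of a worker trained on $h$ has the free law conditioned on containing no case with $a\ne h(x)$. We may therefore take
$$C=\exp\int\sum_{a\ne h(x)}\lambda_0(\xi,a)\,dD .$$

**Lemma B.2 (Remembered regret).** *Suppose the worker is trained on $h$. Let $\varphi(\xi,a)$ be bounded, and suppose that $\mu:=\int\max_a(I_te^{\varphi})\,dD\le W$. Then*
$$\mathbb E\sum_{z\in\omega_t}\varphi(z)\le K+\int\Big[\max_a\big(I_te^{\varphi}\big)-\sum_aI_t+\sum_{a\ne h(x)}\lambda_0\Big]dD.\tag{4}$$

*Proof.* Put $\Lambda=\int\sum_aI_t\,dD$. Expanding the Poisson law gives
$$\mathbb E_{\rm free}\big[\mathbf 1_{\mathcal C}(\omega_t)\,e^{\sum_{\omega_t}\varphi}\big]
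=e^{-\Lambda}\sum_{n\ge0}\frac1{n!}\int\sum_{(a_i)}\prod_{i=1}^n(I_te^\varphi)(\xi_i,a_i)\,dD^n ,$$
where the inner sum ranges over assignments consistent on $x_1,\dots,x_n$. There are at most $\Gamma(n)$ of these, so the right side is at most $e^{-\Lambda}\sum_n\Gamma(n)\mu^n/n!$. Since $\Gamma$ is nondecreasing and $\mu\le W$, this is at most $e^{\mu-\Lambda+K}$. Lemma B.1 gives $\mathbb E\,e^{\sum_{\omega_t}\varphi}\le Ce^{\mu-\Lambda+K}$, and Jensen's inequality gives (4). ∎

**Lemma B.3 (From memory to behavior).** *Let $\psi(\xi,a)\ge0$, and let $\psi(s)$ be its expected value at a task arriving at time $s$ and the workflow used on it. Then*
$$\langle\psi\rangle_t\le\frac{k\,e^{2\beta}}W\,\mathbb E\sum_{z\in\omega_t}\psi(z).\tag{5}$$

*Proof.* A case stored at time $s$ survives until $t$ with probability $S(t-s)$, independently of its admission. Ignoring the initial cases, we obtain
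$$\mathbb E\sum_{z\in\omega_t}\psi(z)\ge\int_0^tS(t-s)\;\mathbb E\int\sum_{a\text{ admissible at }x}\lambda_s(\xi,a)\,\psi(\xi,a)\,dD\,ds ,$$
where admissibility refers to $\omega_{s-}$. The workflow actually used is always admissible. Keeping only its term and applying (3) proves (5). ∎

## C PROOFS FROM SECTION 3

### C.1 Proof of Theorem 3.1: sustained skill

*Trained start.* The rates are constant in time, so $I_t=\lambda$. Put $g^*=\max_bg_b$ and $\varphi(\xi,a)=\beta\ell_a(\xi)$. Then
$$\lambda e^{\varphi}=\frac Wk\,e^{\beta(g^*-1)}$$
for every $a$, so $\mu\le W$. The bracket in (4) equals
$$\frac Wk\big(e^{\beta(g^*-1)}-e^{\beta(g_{h(x)}-1)}\big)\le\frac Wk\,\beta\,\ell_{h(x)}(\xi),$$
because both exponents are nonpositive. Hence
$$\mathbb E\sum_{(\xi,a)\in\omega_t}\ell_a(\xi)\le\frac K\beta+\frac Wk\,L(h).$$
Lemma B.3 gives the stated bound, which we denote by $b_h$. For (2), use $L(E)=0$, $k=2$, inequality (1), and $4e<11$.

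*Arbitrary start.* For the trained worker and any $v>0$,
$$\Big(\int_0^vS\Big)\int_0^T\ell\ \le\ \int_0^{T+v}\langle\ell\rangle_t\,dt\ \le\ (T+v)\,b_h .$$
Divide by $T$, let $T\to\infty$, and then let $v\to\infty$. The long-run regret is at most $b_h$.

Now run a second worker from any finite consistent memory, with the same tasks, coins, and lifetimes. Assign a lifetime to every task, whether or not it is stored. The unexpired tasks form an infinite-server queue with finite mean service time, which is almost surely empty at arbitrarily large times. At such a time after both initial memories have expired, both memories are empty, and the two workers agree from then on. The difference between their expected regrets therefore tends to zero. Taking the infimum over $h$ completes the proof. ∎

### C.2 Proof of Theorem 3.2: unavoidable collapse

We first record a standard queueing estimate. Suppose tasks arrive at rate $\nu$ and expire independently at rate $1$. Let $A_j$ be the expected number of arrivals while the number of unexpired tasks first falls from $j$ to $j-1$. By first-step analysis, $(A_j)$ is the minimal nonnegative solution of $jA_j=\nu(1+A_{j+1})$. Thus
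$$A_j=\sum_{i\ge1}\frac{\nu^i}{j(j+1)\cdots(j+i-1)}\le e^\nu-1.\tag{6}$$
The expected duration of this descent is $A_j/\nu$.

**The instance.** Let $\mathcal X=[d]\times\mathbb N$. Let $\mathcal H$ consist of the sets with at most one point in each block $\{j\}\times\mathbb N$. Its VC dimension is $d$. Let $D$ be uniform on $[d]\times[N]$ and let $E=[d]\times\{1\}$. Each point arrives at rate $\nu=W/(dN)$, and the hypothesis says that $e^\nu\le N^{1/4}$.

The answer to a consistency test depends only on the blocks of the tasks involved and on which of them are equal. Fix one block and a horizon $T$. Let $R$ and $\Phi$ be the expected numbers of errors redone and of false alarms in this block during $[0,T]$. We will show that
$$R\le N^{-1/5}(\Phi+\nu T)+3\lceil\sqrt N\rceil.\tag{7}$$
The arrivals and lifetimes in other blocks are independent of this block, so we treat them as part of the worker's randomness.

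**Episodes.** Call a point *idle* when it has no unexpired task. An *episode* of a point is a maximal period during which it is not idle, together with the tasks of that period. Episodes of the point in $E$ are *faulty*. The *skeleton* consists of the history before time $0$, the arrival times and lifetimes of all tasks up to time $T$, and the partition of these tasks into episodes.

Two simultaneously unexpired tasks are equal exactly when they lie in the same episode. The skeleton therefore determines the answers to all consistency tests.

Given arrival times and lifetimes, the points of the tasks arriving after time $0$ are independent and uniform. Conditioning on the partition makes the assignment of points to episodes uniform, subject to the initial history and to overlapping episodes receiving different points. Assign points in order of starting time. The number of choices for an episode is the number of idle points, which does not depend on the earlier choices. Hence, given the skeleton and all earlier assignments, each new episode belongs to a uniformly random idle point.

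Put $q=\lfloor N^{3/4}/8\rfloor$. Call an episode *exposed* if fewer than $2q$ points are idle just before it starts. Given the skeleton and all earlier assignments, an episode that is not exposed is faulty with probability at most $1/(2q)$.

At an arrival of the faulty point, the number of other idle points is binomial with mean
$$(N-1)e^{-\nu}\ge N^{3/4}/2\ge4q .$$
By Chebyshev's inequality, it is below $2q$ with probability at most $8N^{-3/4}$. The expected number $X$ of exposed faulty episodes starting in $[0,T]$ therefore satisfies
$$X\le8N^{-3/4}\,\nu T.\tag{8}$$

**Finding the error again is expensive.** A *search* begins at the first time $t\ge0$ when the faulty point is idle. It ends when the worker next redoes a task in a faulty episode, which is then *found*. The next search begins when that episode ends. We count searches that begin by time $T$.

At the start of a search, condition on the skeleton, the worker's randomness, and the assignments of all episodes already started. Until the search ends, every redone draft in this block is correct. The worker therefore follows a fixed plan, namely the one obtained by supplying this feedback up to time $T$.

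List the episodes that start during or after this search's beginning in the order in which the plan first redoes them. With conditional probability at least $\frac12$, none of the first $q$ listed episodes is both faulty and unexposed. In that event, at least one of the following holds:

- the search contains at least $q$ false alarms;
- the search finds an exposed episode;
- the search is unfinished at time $T$.

Summing over searches shows that their expected number is at most $2(\Phi/q+X+1)$.

**Each discovery is short-lived.** Put $Q=\lceil\sqrt N\rceil$. Call an erroneous task *early* if at least $Q$ later tasks belong to its episode, counting arrivals after $T$ as well. Just after an arrival, the faulty point has $1+\mathrm{Poisson}(\nu)$ unexpired tasks. By (6) and Markov's inequality, the arrival is early with probability at most $(1+\nu)e^\nu/Q$.

Each episode has at most $Q$ tasks that are not early. Every error that is redone belongs to a found episode or to the episode in progress at time $0$. Therefore
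$$R\le Q\Big(\frac{2\Phi}q+2X+3\Big)+\frac{(1+\nu)e^\nu}Q\,\nu T .$$
For large $N$ we have $Q\le2\sqrt N$ and $q\ge N^{3/4}/16$. Using (8) and $e^\nu\le N^{1/4}$, we obtain
$$R\le64N^{-1/4}\,\Phi+(33+\log N)\,N^{-1/4}\,\nu T+3Q .$$
This implies (7) once $N$ exceeds an absolute constant $N_0$.

The expected number of misses in the block is $\nu T-R$. Sum over the $d$ blocks, divide by $WT$, use $d\nu/W=\varepsilon$, and let $T\to\infty$. ∎

With feedback on every task, a worker could instead redo exactly the tasks equal to a remembered error. An error would then be missed only when its point is idle, which has probability $e^{-\nu}$. This is the comparison made after Theorem 3.2.

### C.3 Proof of Corollary 3.3: critical AI error rate

Theorem 3.1 gives the upper bound on the optimal rate. For the lower bound, let $N$ be the least integer with $N\log N\ge4W/d$. For large $W/d$, we have $N\ge N_0$ and $1/N=\Theta(d\log(W/d)/W)$. Theorem 3.2 then gives regret at least $(1-N^{-1/5})/N$.

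For the second part, put $v=\log(1/\varepsilon)\ge1$. If $\varrho\ge1$, then $W/d=\varrho v/\varepsilon\ge1$ and
$$\log(eW/d)=1+\log v+\log\varrho+v\le(2+\log\varrho)\,v .$$
Substituting into the bound of Theorem 3.1 gives regret at most $11\varepsilon(2+\log\varrho)/\varrho$. The case $\varrho\le\frac14$ follows directly from Theorem 3.2. ∎

### C.4 Proof of Theorem 3.4: cost of caution

We may assume $8J^3<W$, since otherwise the bound is trivial. Put $T_0=W/(4J^2)>2J$. Divide $U=(\varepsilon-J/W,\varepsilon]$ into $J$ cells of length $1/W$, numbered from the top. The numbers of unexpired tasks in these cells form independent stationary infinite-server queues with arrival rate $1$.

**Erosion.** Fix a window $[s,s+T_0]$ with $s\ge0$. Put $\tau_0=s$, and let $\tau_j$ be the first time at or after $\tau_{j-1}$ when cell $j$ is empty. The time $\tau_{j-1}$ is independent of cell $j$, so at that time the cell contains one task on average. By (6),
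$$\mathbb E(\tau_J-s)\le(e-1)J\le2J .$$

Suppose that no manual task has landed in $U$ since time $s$. We claim that from $\tau_j$ onward, cells $1,\dots,j$ contain no unexpired certified task. Indeed, cell $j$ is empty at $\tau_j$, the higher cells contain no such task by induction, and no task above $\varepsilon$ is ever certified. Without manual work in $U$, nothing can create a new certified task in these cells.

**Misses.** Let $p$ be the probability that some manual task lands in $U$ during the window. Call a time in the window *blind* if it is later than $\tau_J$ and no manual task has landed in $U$ earlier in the window. The expected amount of blind time is at least $T_0-2J-pT_0$.

Blindness is determined by the past, and errors arrive in $U$ at rate $J$. Every error arriving in $U$ at a blind time is missed, except possibly the first manual one. The expected number of misses is therefore at least
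$$J(T_0-2J-pT_0)-p .$$

**Manual work.** Let $n$ be the expected number of manual tasks in the window. Manual work is chosen before the task is seen, so $p\le nJ/W$. For the same reason, the expected number of false alarms is
$$(1-\varepsilon)\,n\ \ge\ \frac{pW}{2J}\ =\ 2pJT_0 .$$

Adding the two bounds and using $JT_0\ge1$, the expected total regret in every such window is at least $J(T_0-2J)$. Dividing by $WT_0$ and averaging over consecutive windows gives $\frac JW\big(1-\frac{8J^3}{W}\big)$. ∎

## D DETAILS FROM SECTION 4: AN IMPROVING AI

*Proof of Theorem 4.1.* Set $E_s=E_0$ for $s<0$, and use the types $z=(x,a)$ in Appendix B. The proposal rates are
$$\lambda_s(x,0)=\tfrac W2e^{-\beta},\qquad
\lambda_s(x,1)=\begin{cases}\frac W2,&x\in E_s,\\[2pt] \frac W2e^{-\beta(1+c)},&x\notin E_s.\end{cases}$$
They are nonincreasing in $s$ and satisfy the lower bound in (3). Lemmas B.1–B.3 therefore apply.

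Fix $t$. Define $\psi(x,0)=\mathbf 1\{x\in E_t\}$ and $\psi(x,1)=c\,\mathbf 1\{x\notin E_t\}$, and put $\varphi=\beta\psi$. Then $\mu\le\frac W2e^{1/2}\le W$. Write $i_a=I_t(x,a)$, and evaluate the bracket in (4) with $h=E_0$.

- If $x\in E_t$, the rates at $x$ are constant up to time $t$, and $i_0e^\beta=i_1$. The bracket is zero.
- If $x\notin E_0$, the rates at $x$ are constant, and $i_1e^{\beta c}=i_0$. The bracket is again zero.
- If $x\in E_0\setminus E_t$, then $i_1e^{\beta c}\ge i_0=\lambda_0(x,0)$. The bracket equals $i_1(e^{\beta c}-1)\le\frac W2\beta c\,e^{\beta}$.

Lemma B.2 gives
$$\mathbb E\sum_{z\in\omega_t}\psi(z)\le\frac K\beta+\frac W2\,e^\beta c\,\varepsilon_0 .$$
Apply Lemma B.3 with $\beta=\frac12$, and use $K\le\delta W$ and $c\,\varepsilon_0\le\delta$. This yields
$$\langle\psi\rangle_t\le(4e+e^{3/2})\,\delta\le16\,\delta .$$

The function $\psi(s)$ is $\mathrm{miss}^{(t)}(s)$ plus $c$ times the probability of redoing a task outside $E_t$. This proves the first bound. It also shows that redone tasks outside $E_t$ contribute at most $16\delta/c=16\max\{\delta,\varepsilon_0\}$ to $\langle\mathrm{redo}\rangle_t$. Tasks inside $E_t$ contribute at most $\varepsilon_0$, which proves the second bound. ∎
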